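# With Many Clients, Modular Quantization Is Universal for Private Federated Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract—** Model splitting measures privacy in federated learning (FL) by the diameter of the set of local models that an adversary cannot tell apart. We determine the communication cost of a large diameter, up to a logarithmic factor, for every task that depends on a bounded sum of local models, provided that clients are numerous.

Consider any interactive protocol in which each of $N$ clients sends at most $b$ bits, with $N$ at least a constant times $(b+\log N)^2$. Suppose that it tolerates local models exceeding the bound on their sum by a fixed polynomial in $N$ and the dimension. Any correct protocol that hides deviations of this size does so. We replace it by $O(b)$ masked modular sums of $O(\log N)$ bits each, with no extra rounds and an arbitrarily small constant increase in error. Given zero-sum keys from a trusted authority, the new protocol is perfectly private against every coalition, for local models of unbounded size.

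When $N$ is large and at least of order $(b+\log N)^3$, the same $b$ bits are worth only $O(b/\log N)$ exact linear measurements of the sum. Both simulations are information-theoretic and need not be computationally efficient.

## I. Introduction

In FL, clients keep their data and let a server combine their local models [1]. Two difficulties shape this aggregation step. An individual model can expose the data behind it, and a client can upload only a limited number of bits.

Wang, Cao, Jin and Chow [2] address both. Building on state decomposition [3], they split each model into visible and invisible parts and quantize the visible part on a shrinking interval. Their privacy criterion is an infinite diameter: the adversary's observations must remain feasible when one honest model is shifted by any vector and a partner's model by its negative. They note that this criterion has no probabilistic guarantee, and their convergence analysis assumes bounded models. They leave open the tradeoff between privacy level and communication cost.

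A different approach masks quantized models and adds them modulo an integer [4]. Wrap-around saves bits [5], [6], and the sum can be released at increasing resolution [7]. Lower bounds in this literature typically assume the modular architecture [8], or require the whole sum over a finite alphabet [9], [10]. For unbounded integers, zero-error private addition is impossible [11], although a sum can be tested with small error at a cost independent of the input length [12].

In FL the server often wants much less than the whole sum, such as its largest coordinates or a low-rank approximation. A nonlinear, interactive scheme might then be far cheaper than any modular one. We prove that this cannot happen when there are many clients.

The closest results concern linear sketches. Li, Nguyen and Woodruff [13] turn streaming algorithms into linear sketches when streams are extremely long, and [14] extends this to a constant number of passes. Hosseini, Lovett and Yaroslavtsev [15] treat one-way protocols over finite groups, with a number of players growing with the dimension. A recent preprint [16] treats one pass over streams of polynomial length. From [15] we take the idea of giving random inputs to all but one player and bounding their common large spectrum in the manner of Chang [17]. To our knowledge, none of these results covers unrestricted interaction. The contributions are as follows.

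- We simulate any $b$-bit protocol by $O(b)$ modular sums without adding rounds, on inputs whose sum is bounded (Theorem 2). The number of clients need only be of order $b+\log N$, whatever the dimension. From order $(b+\log N)^2$ clients on, each sum takes $O(\log N)$ bits.
- In the latter regime, perfect privacy with infinite diameter costs at most a logarithmic factor more than privacy with polynomial diameter. The same holds in comparison with non-private protocols that tolerate polynomial heterogeneity (Corollary 1).
- A task that needs $m_*$ linear measurements needs $\Omega(m_*\log N)$ bits per client under such privacy, for large $N\ge m_*^4$. This is tight whenever $O(m_*)$ bounded measurements of polynomial precision suffice (Corollary 2).
- The modular sums are perfectly private for unbounded real inputs (Theorem 1). They also give exact convergence, with high probability, when the global loss is smooth and strongly convex (Proposition 1).

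*Organization:* Section II gives the models. Section III describes modular quantization, and Section IV shows that it is universal. Section V discusses the assumptions, and Section VI concludes. The main proof is in the Appendix.

*Notations:* $\log$ has base two, $\mathrm i$ is the imaginary unit, and $|t|_{2\pi}$ is the distance from $t$ to $2\pi\mathbb Z$. Total variation is abbreviated TV. For an integer $K\ge1$, the normalized Fejér kernel is
$$\Phi_K(t)=\Big|\frac1K\sum_{k=0}^{K-1}e^{\mathrm ikt}\Big|^2=\sum_{|k|<K}\frac{K-|k|}{K^2}e^{\mathrm ikt}\in[0,1].$$
Since $1-\cos kt\le k^2(1-\cos t)$,
$$1-\Phi_K(t)\le K^2(1-\cos t)/6. \tag{1}$$

## II. Preliminaries

### A. System Model

Client $i\in\{1,\dots,N\}$ holds $w_i\in\mathbb R^d$, and $s=\sum_iw_i$. A *task* specifies a set $\mathcal S\subseteq[-\rho,\rho]^d$ of admissible sums and a set of valid outputs for each. An input is admissible if its sum is. The *error* on an input is the probability of an invalid output.

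A *$b$-bit protocol*, with $b\ge1$, proceeds in $r$ rounds. Let $\omega$ collect all coins and keys, which are independent of the input. In each round, $\omega$ and the earlier rounds determine the length of each client's message. The message is a measurable function of $w_i$, $\omega$ and the earlier rounds.

No client sends more than $b$ bits in total, whatever the history, counting bits sent to other clients. The server's messages are free, and it computes the output from its view.

An *$r$-batch measurement algorithm* instead obtains exact real values $\langle\gamma,s\rangle$. It may be randomized, and it chooses the vectors $\gamma$ in $r$ adaptive batches.

### B. Threat Model

As in [2], the server is honest-but-curious and may collude with clients. A trusted authority distributes input-independent keys. A coalition's view consists of its inputs, coins, keys and messages.

**Definition 1.** A protocol is *perfectly private* if, for every set $\mathcal H$ of honest clients and all real inputs, the law of the view of all other parties depends on $(w_i)_{i\in\mathcal H}$ only through $\sum_{i\in\mathcal H}w_i$.

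For $i,j\in\mathcal H$, the view is then invariant under $(w_i,w_j)\mapsto(w_i+e,w_j-e)$ for every $e\in\mathbb R^d$. This is a probabilistic strengthening of the infinite-diameter criterion of [2]. For lower bounds we use a much weaker requirement.

**Definition 2.** A protocol is *$(R,\tau)$-private* if, on every admissible input with $\max_i\|w_i\|_\infty\le R$, the server's view is within TV distance $\tau$ of its view on the homogeneous input $(s/N,\dots,s/N)$.

## III. Modular Quantization

### A. The Scheme

Let $q=2^B\ge4$. A *$B$-bit modular query* with frequency $\gamma\in\mathbb R^d$ has three steps.

1. The authority distributes keys $u_1,\dots,u_N\in\mathbb Z_q$, uniform subject to $\sum_iu_i=0$. This can be done in advance.
2. Client $i$ draws $k_i\in\mathbb Z_q$ according to
$$\Pr(k_i=k)=\tfrac12\,\Phi_{q/2}\big(2\pi k/q-\langle\gamma,w_i\rangle\big) \tag{2}$$
and uploads $k_i+u_i \bmod q$.
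3. The server adds the uploads and obtains the answer $y=(2\pi/q)\sum_ik_i \bmod 2\pi$.

The Fourier series of $\Phi_{q/2}$ shows that (2) sums to one. A *modular protocol* consists of adaptive batches of such queries, each with fresh keys.

Ordinary stochastic rounding would not give perfect privacy, because the law of its total error depends on the individual fractional parts. The band-limited kernel removes this dependence, as in Widrow's quantization theorem [18].

### B. The Property of Privacy Preservation

**Theorem 1.** *Every modular protocol is perfectly private. For every input and $0<\eta\le\pi$, each answer satisfies*
$$\Pr\big(|y-\langle\gamma,s\rangle|_{2\pi}\ge\eta\big)\le\frac{10N}{q\eta^2}. \tag{3}$$

*Proof.* For integers $|j|\le q/2$, equation (2) gives
$$\mathbb E\,e^{-2\pi\mathrm ijk_i/q}=(1-2|j|/q)\,e^{-\mathrm ij\langle\gamma,w_i\rangle}.$$
These $j$ cover all characters of $\mathbb Z_q$. Multiplying over $i\in\mathcal H$ shows that the law of $\sum_{\mathcal H}k_i$ depends on the honest inputs only through $\sum_{\mathcal H}w_i$.

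Given the coalition's keys and the $k_i$, the honest uploads are uniform subject to having sum $\sum_{\mathcal H}k_i-\sum_{i\notin\mathcal H}u_i$. This proves privacy for one query. Each new frequency is determined by the preceding view, so induction proves it for the protocol.

Taking $j=1$ gives $\mathbb E\cos(y-\langle\gamma,s\rangle)=(1-2/q)^N\ge1-2N/q$. Markov's inequality and $1-\cos\eta\ge2\eta^2/\pi^2$ yield (3). ∎

### C. Convergence Analysis

Raising the frequency plays the role of shrinking the quantization interval. Combining this standard device [5], [6] with Theorem 1 gives exact training with no bound on the local gradients.

**Proposition 1.** *Let the local losses $F_i$ be differentiable. Suppose that $F=\frac1N\sum_iF_i$ is $\mu$-strongly convex and $L$-smooth with minimizer $x^*$, and put $\kappa=L/\mu$. Given $x_0$, a bound $U_0\ge\|x_0-x^*\|_2$ with $U_0>0$, and $\delta\in(0,1)$, there is a training scheme with the following properties.*

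1. *In round $t$, each client uploads $d\lceil\log(40Nd^2\kappa^2(t+1)(t+2)/\delta)\rceil$ bits.*
2. *With probability at least $1-\delta$, we have $\|x_t-x^*\|_2\le U_t:=(1-\frac1{2\kappa})^tU_0$ for all $t$.*
3. *The law of any coalition's view depends on the honest losses only through their sum.*

*Proof.* In round $t$, take $w_i=\nabla F_i(x_t)$ and query the $d$ unit coordinate vectors divided by $NLU_t$. Represent the answers by $y\in[-\pi,\pi)^d$ and set $x_{t+1}=x_t-U_ty$. By (3), with probability at least $1-\delta$ all answers in all rounds have error below $1/(2\kappa\sqrt d)$.

On this event, suppose $\|x_t-x^*\|_2\le U_t$. The true values lie in $[-1,1]$, so no wrap-around occurs and $\|U_ty-\nabla F(x_t)/L\|_2\le U_t/(2\kappa)$. An exact gradient step contracts the distance to $x^*$ by $1-1/\kappa$, which gives the bound at $t+1$. Property 3 follows from Theorem 1, round by round. ∎

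## IV. Universality of Modular Quantization

### A. The Simulation Theorem

**Theorem 2.** *There is an absolute constant $c\ge1$ with the following property. Let $\Pi$ be a $b$-bit protocol with $r$ rounds. Let $\rho>0$, $\delta\in(0,1/2)$, and let $D\ge2$ be an integer. Put*
$$\beta=b+\Big\lceil\log\frac N\delta\Big\rceil,\qquad B=\Big\lceil c\Big(\log\frac N\delta+\frac{D^2\beta^2}{N}\Big)\Big\rceil,\qquad R=2^Bd^2\rho,$$
*and assume $N\ge cD^2\beta$. For each $s\in[-\rho,\rho]^d$ there is a random input $X(s)$, with sum $s$ and $\max_i\|X_i(s)\|_\infty\le R$, such that the following hold.*

*(i) If $D=2$, there is a modular protocol with at most $r$ rounds and at most $12(b+2)$ queries of $B$ bits. On every input whose sum $s$ lies in $[-\rho,\rho]^d$, its output is within TV distance $\delta$ of $\Pi(X(s))$.*

*(ii) There is an $r$-batch algorithm with at most $12(b+2)/\log D$ linear measurements. For every $s\in[-\rho,\rho]^d$, its output is within TV distance $\delta$ of $\Pi(X(s))$.*

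*Proof.* See the Appendix. ∎

The server runs $\Pi$ on imaginary clients. All but one have random inputs, and the last holds whatever makes the sum equal to $s$. The transcript then depends on $s$ essentially through the frequencies that many imaginary clients have revealed. The server queries those frequencies from the real clients.

Interaction creates two obstacles. The relevant frequencies change in every round, so they must be counted over the whole execution (Lemma 1). In addition, the last client's earlier messages impose a condition whose probability can be about $2^{-b}$. That probability must be approximated to small *relative* error using only polynomial precision (Lemmas 3 and 4).

### B. Privacy and Communication Analysis

Put $R_*=(N/\delta)^{3c}d^2\rho$. Call a protocol *$\delta_0$-robust* if it has error at most $\delta_0$ on all admissible inputs with $\max_i\|w_i\|_\infty\le R_*$.

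Privacy forces robustness. An $(R_*,\tau)$-private protocol with error at most $\delta_0-\tau$ on homogeneous inputs is $\delta_0$-robust, because its output is a function of the server's view. Both corollaries therefore apply to such protocols, however many key bits they use.

**Corollary 1.** *Suppose that a task has a $\delta_0$-robust $b$-bit protocol and that $N\ge4c\beta^2$. Then it has a perfectly private protocol with no more rounds and with error at most $\delta_0+\delta$ on all admissible inputs, of any size. Each client uses $O(b\log(N/\delta))$ uploaded bits and key bits.*

*Proof.* Take $D=2$. Then $B=O(\log(N/\delta))$ and $R\le R_*$, so $\Pi(X(s))$ is valid with probability at least $1-\delta_0$. Apply Theorems 2(i) and 1. ∎

Thus the cost of privacy saturates. Once deviations of polynomial size are hidden from the server, hiding all deviations from all coalitions costs only a logarithmic factor more.

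**Corollary 2.** *Suppose that every $r$-batch measurement algorithm solving a task with error at most $\delta_0+\delta$ needs at least $m_*$ measurements. Let $N\ge\max\{N_0,m_*^4,1/\delta\}$, where $N_0$ is an absolute constant. Then every $\delta_0$-robust $b$-bit protocol with $r$ rounds has*
$$b=\Omega(m_*\log N).$$
*Conversely, suppose that an $r$-batch algorithm makes $m\le N$ measurements, all with values in $[-1,1]$ on $\mathcal S$. Suppose that it has error at most $\delta_0-\delta$ under arbitrary measurement errors below $N^{-a}$, for a constant $a\ge1$. Then a perfectly private $r$-round protocol achieves error at most $\delta_0$ with $O(m\log N)$ bits per client.*

*Proof.* We may assume $b<m_*\log N$, so that $\beta^3\le N$ for large $N$. Take $D=\lfloor N^{1/8}\rfloor$. Then $N\ge cD^2\beta^2$ and $R\le R_*$. Theorem 2(ii) gives $m_*\le36b/\log D$.

For the converse, replace each measurement by a modular query with $q\ge10N^{2a+3}$. By (3), all answers are accurate to $N^{-a}$ with probability at least $1-1/N\ge1-\delta$. ∎

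**Remark 1.** The number of rounds is preserved. Lower bounds proved for adaptive linear measurements, such as those for sparse recovery [19] and low-rank approximation [20], can therefore be used against arbitrary private protocols with many clients, once their hard instances are scaled into the cube.

**Remark 2.** The simulation's coins can be public. The clients can then compute each frequency from the earlier answers, so the server needs to broadcast only those answers.

## V. Discussion

### A. The Role of Heterogeneity

Some robustness assumption is necessary. Let the task be to recover $s\in\{-\rho,\rho\}^d$, with $N\ge d$. On homogeneous inputs one bit per client suffices, since client $j$ can send the sign of coordinate $j$. If one client may hold all of $s$, the success probability for uniform $s$ is at most $2^{b-d}$. Privacy can thus be expensive, and Corollary 1 says that nearly all of its price is paid at polynomial diameter.

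### B. Limitations

Theorem 2 says nothing when $b$ exceeds a constant multiple of $N$. For $N$ between orders $\beta$ and $\beta^2$, the query count is still $O(b)$, but $B$ and $\log R$ contain the term $\beta^2/N$. We do not know whether the logarithmic factor in Corollary 1 is necessary.

The simulation samples from conditional laws that may be hard to compute. Finally, Definition 1 does not protect the honest sum itself, so it is not a differential privacy guarantee.

## VI. Conclusion

With enough clients, adaptive masked modular sums match every heterogeneity-tolerant protocol for a bounded aggregate, up to a logarithmic factor in bits and with no extra rounds. They also give the infinite-diameter privacy sought in [2] as an exact equality of distributions, using finitely many bits. Extending the simulation to few clients and making it computationally efficient remain open.

## Appendix: Proof of Theorem 2

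### A. Notations

The simulation draws $\omega$ itself, so it suffices to treat a deterministic $\Pi$. After removing empty rounds and padding at the end, we may assume $r\le Nb\le N^2$. Define, in order,
$$\varepsilon=\frac{\delta}{16N^2},\qquad \theta=2^{-b}\varepsilon,\qquad \alpha=\frac{4^{-b}\delta}{8N},\qquad m=\Big\lceil\frac{6(b+2)}{\log D}\Big\rceil,$$
$$J=\Big\lceil\frac{32}{\varepsilon^2}\ln\frac2{\varepsilon\theta}\Big\rceil,\qquad n=\Big\lceil\log\frac{200NJ^2}{\alpha\varepsilon^2\theta^2}\Big\rceil,\qquad \ell=\Big\lfloor\frac{N-1}{4D^2n+2}\Big\rfloor,\qquad M=2D^2n\ell,$$
$$K=\Big\lceil4n^{3/2}J\Big(\frac2{\varepsilon\theta}\Big)^{1/\ell}\Big\rceil,\qquad \lambda=\frac1{4d\rho K},\qquad R_0=\frac{3dD^3nm}{\lambda}.$$

Here $J=(N/\delta)^{O(1)}$ and $n=O(\beta)$, with absolute constants. For large $c$ it follows that $\ell\ge1$, $M\ge N/8$, and $\log K=O(\log(N/\delta)+D^2\beta^2/N)$. Increasing $c$ ensures
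$$2^{b+1}(m+1)e^{-M/72}\le\frac\delta8,\qquad 2^B\ge\frac{1280Nm^3K^2}{\delta},\qquad \rho+NR_0\le R. \tag{4}$$

*The input $X(s)$.* Among clients $1,\dots,N-1$, form two disjoint teams. Each has $\ell$ *wide* and $M$ *narrow* clients, and all their inputs are independent.

- A wide input is uniform on $[-R_0,R_0]^d$.
- A narrow input is a sum of $m$ independent uniform points of $[-D/\lambda,D/\lambda]^d$.
- Any remaining client $i<N$ has input zero.
- Client $N$ has input $X_N=s-\sum_{i<N}X_i$.

By (4), all inputs have sup-norm at most $R$. The characteristic function of a narrow input is a product of $m$th powers of sinc functions, so
$$|\mathbb E\,e^{\mathrm i\langle\xi,X_i\rangle}|\le D^{-m}\qquad\text{whenever }\|\xi\|_\infty\ge\lambda. \tag{5}$$

*Partial transcripts.* Let $\mathcal T_t$ be the first team for odd $t$ and the second for even $t$. For $t\le r$, let $h_t$ consist of all messages before round $t$ and the round-$t$ messages of $\mathcal T_t$. Let $h_{r+1}$ be the full transcript. Team $\mathcal T_t$ sends nothing between $h_t$ and $h_{t+1}$.

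For a partial transcript $h$, let $\mathcal A_i(h)$ be the set of inputs on which client $i$ sends its messages in $h$, given the preceding rounds in $h$. For $i<N$, put $\alpha_i(h)=\Pr(X_i\in\mathcal A_i(h))$. We consider only $h$ for which all these numbers are positive.

Let $X_i^h$ be independent variables, each distributed as $X_i$ conditioned on $\mathcal A_i(h)$. The probability of $h$ on input $X(s)$ is
$$P_s(h)=Z_h(s)\prod_{i<N}\alpha_i(h),\qquad Z_h(s)=\Pr\Big(s-\sum_{i<N}X_i^h\in\mathcal A_N(h)\Big). \tag{6}$$

Let $Q$ be the law of the experiment in which client $N$ sends fair coin flips instead. Under $Q$, the inputs $(X_i)_{i<N}$ given $h$ have the product law of the $X_i^h$. Since client $N$ sends at most $b$ bits,
$$P_s(h)\le2^bZ_h(s)Q(h)\le2^bQ(h). \tag{7}$$

*Frequency lists.* A vector $\xi$ is *heavy* for a team at $h$ if
$$\frac1M\sum_{i\text{ narrow in the team}}\big|\mathbb E\,e^{\mathrm i\langle\xi,X_i^h\rangle}\big|^2>1-\frac1{2D^2}.$$
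Otherwise it is *light*.

Each team has a list $\gamma_1,\gamma_2,\dots$, initially empty. The list *covers* $\xi$ if $\|\xi-\sum_jk_j\gamma_j\|_\infty\le\lambda$ for some coefficients $k_j$. We require $k_j\in\{0,\pm1\}$ in part (i) and allow $k_j\in\mathbb R$ in part (ii).

At $h_t$, append uncovered heavy vectors to the list of $\mathcal T_t$, one at a time, until none remains or the length reaches $m$. The uncovered heavy vectors form an open set, so we always take the first in a fixed enumeration of $\mathbb Q^d$. The lists are thus functions of the transcript.

In both parts, considering the last nonzero coefficient gives
$$\Big\|\sum_jk_j\gamma_j\Big\|_\infty>\lambda\qquad\text{for integers }|k_j|<D\text{, not all zero.} \tag{8}$$

### B. Supporting Lemmas

The first lemma is an adaptive version of the Riesz-product argument behind Chang's lemma [17].

**Lemma 1** (Short lists). *Under $Q$, a given team's list reaches length $m$ with probability at most $(m+1)e^{-M/72}$.*

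*Proof.* Let $i$ range over the team's narrow clients. Suppose that $\gamma_j$ is appended at $h$. Let $\phi_{ij}$ be the argument of $\mathbb E\,e^{\mathrm i\langle\gamma_j,X_i^h\rangle}$, or zero if this expectation vanishes. Put
$$V_{ij}=1-\Phi_D(\langle\gamma_j,X_i\rangle-\phi_{ij})\in[0,1].$$
Given $h$, these variables are independent over $i$. By (1) and heaviness, their sum has mean at most $M/12$. By Hoeffding's inequality, it exceeds $M/6$ with probability at most $e^{-M/72}$.

Let $G=(1+D\Phi_D)/2$. Concavity of the logarithm gives
$$\ln G(\langle\gamma_j,X_i\rangle-\phi_{ij})\ge\ln\frac{1+D}2-V_{ij}\ln(1+D)\ge\Big(\frac13-V_{ij}\Big)\ln(1+D).$$
For a full transcript $h$ whose list has length $m$, define
$$W_h(x)=\prod_i\prod_{j=1}^mG(\langle\gamma_j,x_i\rangle-\phi_{ij}).$$
Outside an event of probability $me^{-M/72}$, reaching length $m$ implies $W_h(X)\ge D^{mM/6}\ge2^{(b+2)M}$.

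We now bound the mean of $W_h$. The Fourier coefficients of $G$ are nonnegative, vanish for $|k|\ge D$, and sum to at most $D$. Its constant coefficient is one. Fix $h$ and use the unconditioned law of the inputs. By (5) and (8), the product over $j$ has mean at most $1+D^mD^{-m}=2$ for each $i$. Hence $\mathbb E\,W_h(X)\le2^M$.

Once all other inputs and client $N$'s coins are fixed, at most $2^{bM}$ transcripts are possible. Summing over them shows that $W$, evaluated at the realized transcript and set to zero for short lists, has mean at most $2^{(b+1)M}$. By Markov's inequality, it reaches $2^{(b+2)M}$ with probability at most $2^{-M}\le e^{-M/72}$. ∎

Call a full transcript *good for $s$* if:

- both lists have length less than $m$;
- every wide client has $\alpha_i(h_{r+1})\ge\alpha$;
- $Z_{h_t}(s)\ge\theta$ for all $t\le r+1$.

**Lemma 2** (Good transcripts). *For every $s$, we have $P_s(\text{good for }s)\ge1-3\delta/8$.*

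*Proof.* The first condition fails with probability at most $\delta/8$, by Lemma 1, (7) and (4).

For the second, fix all inputs and coins under $Q$ except the input of one wide client $i$. At most $2^b$ transcripts remain possible, and each has conditional probability $\alpha_i(h_{r+1})$. Thus $Q(\alpha_i<\alpha)\le2^b\alpha$. By (7) and a union bound, the second condition fails with probability at most $N4^b\alpha=\delta/8$.

The first inequality in (7) bounds the failure probability of the third condition by $(r+1)2^b\theta\le\delta/8$. ∎

Call $z$ an *almost period* of a team at $h$ if $\|z\|_\infty\le2\rho$ and $|\langle\xi,z\rangle|_{2\pi}\le1/K$ for every heavy $\xi$. Write $T$ for translation by $z$.

**Lemma 3** (Smooth blocks). *Suppose that $z$ is an almost period of a team at $h$, and that its wide clients have $\alpha_i(h)\ge\alpha$. Then the team can be partitioned into $\ell$ blocks whose sums $\sum_{i\in\text{block}}X_i^h$ have densities $\mu_1,\dots,\mu_\ell$ satisfying*
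$$\|T\mu_j-\mu_j\|_1\le\Delta:=\frac{(\varepsilon\theta/2)^{1/\ell}}J.$$

*Proof.* Give each block one wide client, whose conditional density we call $f_j$. With $v=(2R_0)^d$, we have $\|f_j\|_2^2\le1/(\alpha v)$.

Distribute the narrow clients uniformly at random, $2D^2n$ to each block. Let $\chi_j$ be the characteristic function of their sum in block $j$. For light $\xi$, Maclaurin's inequality gives
$$\mathbb E|\chi_j(\xi)|^2\le\Big(1-\frac1{2D^2}\Big)^{2D^2n}\le2^{-n}.$$
Integrate against $|\hat f_j|^2/\int|\hat f_j|^2$ and sum over $j$. Some partition then satisfies
$$\int_{\text{light}}|\hat f_j\chi_j|^2\le\ell2^{-n}\int|\hat f_j|^2\qquad\text{for all }j. \tag{9}$$
Fix this partition. Let $A=\sum_{|k|<K}(K-|k|)K^{-2}T^k$, whose Fourier multiplier is $\Phi_K(\langle\xi,z\rangle)$. We use the identity
$$T-I=\sum_{k=0}^{n-1}(T-I)A(I-A)^k+(T-I)(I-A)^n. \tag{10}$$

Regard each operator in the sum as a Laurent polynomial in $T$. The polynomial $(T-I)A$ has $2K$ coefficients of modulus $K^{-2}$. Multiplication by $I-A$ does not increase the $\ell_2$ norm of the coefficients, and $(T-I)A(I-A)^k$ has at most $2Kn$ of them. By Cauchy–Schwarz, their $\ell_1$ norm is at most $2\sqrt n/K$. Applied to $\mu_j$, the whole sum therefore has $L^1$ norm at most $2n^{3/2}/K\le\Delta/2$.

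For the last term, (1) shows that the multiplier of $I-A$ is at most $1/2$ at heavy frequencies. It is at most one elsewhere. Plancherel's theorem and (9) give
$$\|(I-A)^n\mu_j\|_2^2\le\frac{4^{-n}+\ell2^{-n}}{\alpha v}\le\frac{N2^{-n}}{\alpha v}.$$
This function is supported in a cube of half-width at most
$$R_0+2D^3nm/\lambda+2nK\rho\le(1+1/d)R_0,$$
which has volume at most $ev$. By Cauchy–Schwarz, the last term of (10) contributes at most
$$2\sqrt{eN2^{-n}/\alpha}\le\varepsilon\theta/(4J)\le\Delta/2. \qquad∎$$

Lemma 3 gives only an additive error. The next lemma uses the independence of the blocks to obtain a relative one.

**Lemma 4** (Relative error). *Under the hypotheses of Lemma 3, if $Z_h(s)\ge\theta$, then*
$$(1-2\varepsilon)Z_h(s)\le Z_h(s-z)\le\frac{Z_h(s)}{1-2\varepsilon}.$$

*Proof.* Let $Y$ be binomial with parameters $(J,1/2)$, and let $\nu$ be the law of $Yz$. Put
$$\mu_j'(x)=\min_{0\le k\le J}\mu_j(x+kz).$$
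Then $\nu*\mu_j'\le\mu_j$ pointwise, and telescoping gives $\int\mu_j'\ge1-J\Delta$. So each block sum is a mixture in which one component, of weight at least $1-J\Delta$, contains an independent summand $Yz$.

The blocks are independent. Outside a mixture component of weight at most $(J\Delta)^\ell=\varepsilon\theta/2$, the total $\sum_{i<N}X_i^h$ therefore has the form $X'+Yz$, with $Y$ independent of $X'$.

For $J/2-\varepsilon J/8\le k\le J$, the inequality $J\ge8/\varepsilon$ gives
$$\frac{\Pr(Y+1=k)}{\Pr(Y=k)}=\frac k{J-k+1}\ge1-\varepsilon.$$
Smaller values of $Y$ have probability at most $e^{-\varepsilon^2J/32}\le\varepsilon\theta/2$. Hence, for every $u\in\mathbb R^d$,
$$Z_h(u-z)\ge(1-\varepsilon)Z_h(u)-\varepsilon\theta. \tag{11}$$
Taking $u=s$ proves the lower bound.

The vector $-z$ is also an almost period. Applying (11) to it at $u=s-z$ gives $(1+\varepsilon)Z_h(s)\ge(1-\varepsilon)Z_h(s-z)$, which proves the upper bound. ∎

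### C. Proof of Theorem 2

Put $\eta=1/(4mK)$. The server first samples $h_1$. Its law does not depend on $s$, because client $N$ has not spoken. For $t=1,\dots,r$, the server does the following.

1. It extends the list of $\mathcal T_t$ at $h_t$, and aborts if the length reaches $m$.
2. It queries the new entries in one batch, by modular queries in part (i) and by exact measurements in part (ii).
3. It chooses, by a fixed measurable rule, a point $s_t\in[-\rho,\rho]^d$ consistent with all answers so far. Consistency means $|\langle\gamma,s_t\rangle-y|_{2\pi}<\eta$ in part (i) and equality in part (ii). It aborts if there is no such point or if $Z_{h_t}(s_t)=0$.
4. It samples $h_{t+1}$ from $P_{s_t}(\,\cdot\mid h_t)$.

It returns the output of $\Pi$ on $h_{r+1}$. There are at most $r$ batches and at most $2(m-1)\le12(b+2)/\log D$ queries.

Call an answer *accurate* if the true sum $s$ is consistent with it. In part (ii) every answer is accurate. In part (i), (3) and (4) show that each answer is inaccurate, given the past, with probability at most $\delta/(8m)$.

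Fix a good transcript with $P_s(h_{r+1})>0$. Suppose that the simulation has reached its prefix $h_t$ and that all answers through batch $t$ are accurate. Then $s_t$ exists, because $s$ is consistent. Let $z=s-s_t$, so that $\|z\|_\infty\le2\rho$. Every heavy $\xi$ of $\mathcal T_t$ is covered, so
$$|\langle\xi,z\rangle|_{2\pi}\le2m\eta+2d\rho\lambda=1/K.$$
In part (ii) the first term is not needed, since $z$ is orthogonal to the list.

Thus $z$ is an almost period of $\mathcal T_t$ at $h_t$. It remains one at $h_{t+1}$, because that team is silent in between. Each $\alpha_i$ is nonincreasing along the transcript, so Lemma 4 applies at both prefixes. In particular $Z_{h_t}(s_t)>0$, and (6) gives
$$\frac{P_{s_t}(h_{t+1}\mid h_t)}{P_s(h_{t+1}\mid h_t)}=\frac{Z_{h_{t+1}}(s_t)}{Z_{h_{t+1}}(s)}\cdot\frac{Z_{h_t}(s)}{Z_{h_t}(s_t)}\ge(1-2\varepsilon)^2.$$

The simulation therefore produces each good transcript with probability at least
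$$\Big(1-\frac\delta{8m}\Big)^{2m}(1-2\varepsilon)^{2r}P_s(h_{r+1})\ge\Big(1-\frac\delta2\Big)P_s(h_{r+1}).$$
By Lemma 2, the simulated transcript is within TV distance $\delta/2+3\delta/8<\delta$ of $P_s$. The same bound holds for the output. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] Y. Wang, X. Cao, S. Jin and M.-Y. Chow, "A novel privacy enhancement scheme with dynamic quantization for federated learning," arXiv:2405.16058, 2024.

[3] Y. Wang, "Privacy-preserving average consensus via state decomposition," *IEEE Trans. Autom. Control*, 2019.

[4] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *ACM CCS*, 2017.

[5] K. Bonawitz, F. Salehi, J. Konečný, B. McMahan and M. Gruteser, "Federated learning with autotuned communication-efficient secure aggregation," *Asilomar*, 2019.

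[6] Y. Lu and C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," *ICML*, 2020.

[7] S. M. Azimi-Abarghouyi, "Progressive-resolution secure aggregation for federated learning," arXiv:2610.00695, 2026.

[8] W.-N. Chen, C. A. Choquette-Choo, P. Kairouz and A. T. Suresh, "The fundamental price of secure aggregation in differentially private federated learning," *ICML*, 2022.

[9] R. A. Chou, J. Kliewer and A. Yener, "Private sum computation: Trade-offs between communication, randomness, and privacy," arXiv:2602.06238, 2026.

[10] L. Yi, J. Zhu, K. Wan and X. Tang, "The capacity of information-theoretic secure aggregation in federated learning," arXiv:2606.07277, 2026.

[11] B. Chor, M. Geréb-Graus and E. Kushilevitz, "Private computations over the integers," *SIAM J. Comput.*, 1995.

[12] E. Viola, "The communication complexity of addition," *Combinatorica*, 2015.

[13] Y. Li, H. L. Nguyen and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," *STOC*, 2014.

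[14] Y. Ai, W. Hu, Y. Li and D. P. Woodruff, "New characterizations in turnstile streams with applications," *CCC*, 2016.

[15] K. Hosseini, S. Lovett and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," *CCC*, 2019.

[16] C. Jiang, Y. Liu and H. Yu, "Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams," preprint, 2026 (cited from memory; no result of it is used).

[17] M.-C. Chang, "A polynomial bound in Freiman's theorem," *Duke Math. J.*, 2002.

[18] B. Widrow and I. Kollár, *Quantization Noise*. Cambridge University Press, 2008.

[19] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," *SODA*, 2013.

[20] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," *NeurIPS*, 2023.
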